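# How Large Must the Critic Be? Networks of Piecewise Affine Systems with ∞-Norm Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximate dynamic programming for constrained piecewise affine (PWA) systems has stability guarantees when the critic approximates the penalized value function with a small relative error $\zeta$. We ask how large such a critic must be when the plant consists of $N$ coupled PWA subsystems and the stage cost is based on the ∞-norm. We assume subsystems of bounded complexity and Lipschitz constant, a coupling of treewidth at most $w$, and an optimal cost of at most $\gamma\|x\|_\infty$ on a box around the origin. For $\zeta\le1/\gamma$, we construct a ReLU critic with

$$N\cdot 2^{O(w\gamma^2\log^2(1/\zeta))}$$

parameters that attains this accuracy on an associated sub-level set. It yields exponentially stabilizing policies whose cost is within a factor $1+\zeta$ of optimal. In the worst case the exponent is optimal up to a constant factor, in two senses. Unconditionally, evaluating any such critic on a long strip of subsystems can require $2^{\Omega(w\gamma^2\log^2(1/\zeta))}$ bits of communication. Under the nonuniform exponential time hypothesis, the same exponent is necessary for the description length of critics and near-optimal controllers of any depth. Under that hypothesis, a fixed, stable chain of identical subsystems has no critics of description length polynomial in $N$ and $1/\zeta$.

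**Index Terms**—Approximate dynamic programming, piecewise affine systems, networked control, curse of dimensionality.

## I. INTRODUCTION

### A. Backgrounds

He, Shi, van den Boom, and De Schutter [1] developed an approximate dynamic programming (ADP) scheme for PWA systems with union-of-polyhedra (UoP) state constraints. The constraints are replaced by PWA penalties, and the value iterates are approximated by a PWA critic, typically a network of rectified linear units (ReLUs). Two constants govern their analysis: the relative error $\zeta$ of the critic, and a bound $\gamma$ on the ratio of the value function to the stage cost. Their stability condition requires $\zeta\gamma<1$.

The analysis does not say how large a critic with this accuracy has to be, and poor scaling with the dimension is a stated limitation of [1]. Its cruise control example suggests a concrete question. That plant is a chain of two-mode vehicles, and its ∞-norm cost charges only the worst vehicle at each time. With $N$ vehicles there are $2^N$ modes, and the maximum ties all the vehicles together. *Can the critic remain small as subsystems are added, and what determines its size?*

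### B. Related work

*Value functions of networks:* Sperl et al. [2] obtain separable approximations, with errors measured against $\|x\|_2^2$, when the sensitivity between subsystems decays with their distance. Such decay is known for classes of linear-quadratic problems [2], [3], and at the zero solution of a class of nonlinear problems [4]. It cannot be expected for general PWA networks. In Section IV, the optimal decision at one end of a chain depends on the state at the other end, however long the chain is.

*PWA value functions and ReLU controllers:* The infinite-horizon value function of a PWA system can have infinitely many pieces on a compact set [5], so an exact finite critic need not exist. Sufficient network sizes for approximating model predictive control laws are derived in [6].

*Optimization over tree decompositions:* Nonserial dynamic programming is classical [7] and is used for factored Markov decision processes in [8]. The closest precedent for our upper bound is the work of Bienstock and Muñoz [9], who combine discretization with treewidth to approximate polynomial optimization problems by linear programs. Executing a dynamic program inside a ReLU network appears in [10].

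*Lower bounds:* Elementary control problems for PWA systems are NP-hard [11]. Under standard complexity assumptions, value functions of factored decision processes need not have small circuits [12], and exponential dependence on treewidth is unavoidable in static optimization [13]. These results do not determine the dependence on $\gamma$ and $\zeta$ for a stable plant with a fixed coupling structure.

### C. Methods and contributions of this paper

Put $H=\gamma\log_2(1/\zeta)$. About $H$ time steps matter at accuracy $\zeta$. The dynamics can amplify errors exponentially over these steps, so about $H$ digits of each signal matter as well. A separator of $w$ subsystems can therefore carry about $wH^2$ relevant bits. A related count gives the metric entropy of exponentially stable linear systems [14]. We show that the size of the critic is exponential in this count.

Under Assumptions 1 and 2 below, and for $\zeta\le1/\gamma$, the contributions are as follows.

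1. We construct a critic with $N2^{O(wH^2)}$ parameters, and two policies with decay and sub-optimality bounds independent of $N$ (Theorems 1 and 2). Convexity, weak coupling, and decaying sensitivity are not needed.
2. We give a stable PWA network whose optimal cost, known to relative accuracy $\zeta$, decides satisfiability of formulas with $\Omega(wH^2)$ variables (Lemma 3). This is the main new construction.
3. We deduce that the exponent $wH^2$ is sharp in the worst case. This holds unconditionally for communication (Theorem 3), and under the nonuniform exponential time hypothesis for description length (Theorem 4).

## II. PRELIMINARIES

*Notations:* The symbol $\|\cdot\|$ denotes the ∞-norm, and $a_+=\max\{a,0\}$. A ReLU network is an acyclic network of affine and ReLU units, with skip connections allowed. Its *size* is its number of nonzero parameters. If these are rational, its *bit size* is the length of its binary description. A *feedback program* is a ReLU network that may also contain selection gates, which return one of two arguments according to the sign of a third.

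### A. Optimal control of PWA networks

Subsystem $v\in\{1,\dots,N\}$ has a *scope* $S_v\ni v$, which lists the subsystems on which it depends. Its dynamics are

$$x_{v,t+1}=f_v(x_{S_v,t},u_{S_v,t}),\qquad u_{v,t}\in U_v,\tag{1}$$

where $U_v$ is a polyhedron containing $0$. We write $f$ and $U$ for the overall dynamics and input set. The penalized stage cost is

$$l_{\rm p}(x,u)=\sum_{j=1}^3\max_v\, l_{v,j}(x_{S_v},u_{S_v}).\tag{2}$$

This covers the cost $\|Qx\|+\|Ru\|+P(x,X)$ of [1] when each row of $Q$ and $R$ involves one scope and $X$ is defined by UoP constraints $x_{S_v}\in X_v$. Indeed, after $X$ is expanded into a UoP, the min-max penalty of [1] equals $\max_vP(x_{S_v},X_v)$.

**Assumption 1.** There is an integer $\theta\ge2$ with the following properties.

- *Dimensions:* $|S_v|$ and the dimensions of $x_v$ and $u_v$ are at most $\theta$.
- *Local maps:* The maps $f_v$, $l_{v,j}$, and a retraction $\phi_v$ of the input space onto $U_v$ are $\theta$-Lipschitz, vanish at the origin, and are ReLU networks of size at most $\theta$.
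- *Stage cost:* $l_{v,j}\ge0$ and $l_{\rm p}(x,u)\ge\|x\|+\|u\|$.

Every continuous PWA map is a ReLU network [15], so the second item only asks for uniformity over the subsystems. The retraction may be the Euclidean projection.

Value iteration with penalty, started from zero, gives

$$J_k(x)=\min_{u_0,\dots,u_{k-1}\in U}\ \sum_{t=0}^{k-1}l_{\rm p}(x_t,u_t),\qquad x_0=x.\tag{3}$$

Let $J^*$ be the infimum of the infinite sum. Then $J_k\le J_{k+1}\le J^*$. We omit the superscript "soft" used in [1].

**Assumption 2.** There are $\gamma$ and $c\in(0,\infty]$ such that $J^*(x)\le\gamma\|x\|$ whenever $\gamma\|x\|\le c$.

The working region is $\Omega=\{x: J^*(x)\le c\}$. It contains the box of radius $c/\gamma$. If $J^*\le\gamma_0\|\cdot\|$ on a box of radius $r_0$, then Assumption 2 holds for every finite $c$, with $\gamma=\max\{\gamma_0,c/r_0\}$.

A critic $\hat J$ is *$\zeta$-accurate* on a set if $|\hat J-J^*|\le\zeta J^*$ there. Increasing $\gamma$ preserves Assumption 2. Throughout, we take

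$$\gamma\in\{16,17,\dots\},\qquad 0<\zeta\le1/\gamma,\qquad H=\gamma\log_2(1/\zeta).\tag{4}$$

The following estimate is of a standard type [16]. All proofs are in the Appendix.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Then $J^*\le\gamma\|\cdot\|$ on $\Omega$. If $j\ge1$ and $J_j(x)\le c$, then $J_j(x)\le\gamma\|x\|$. If in addition $\gamma(1-1/\gamma)^{j-1}\le\epsilon\le1$, then $J^*(x)\le(1+\epsilon)J_j(x)$.*

### B. Treewidth of the coupling

A *tree decomposition* is a tree whose vertices, called bags, are sets of subsystems. Every scope must lie in some bag, and the bags containing any given subsystem must form a subtree. Its *width* is the largest bag size minus one, and the *treewidth* is the least possible width. After redundant bags are contracted, there are at most $N$ bags.

A platoon in which each vehicle is coupled to its predecessor has treewidth $1$. Below, $w\ge1$ is an integer bound on the treewidth.

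## III. CRITIC CONSTRUCTION

### A. Algorithm design

We discretize the trajectory of each subsystem on a grid scaled by $r=\|x\|$. The scaling makes the error relative, even arbitrarily close to the origin. We also guess a budget for each maximum in (2), which turns the cost into local conditions.

Set

$$\epsilon=\frac{\zeta}{4\gamma},\qquad k=2+\lceil\gamma\ln(\gamma/\epsilon)\rceil,\qquad\Lambda=3k\theta^k.\tag{5}$$

Let $h$ be the largest power of $1/2$ with $3\Lambda\theta^2h\le\epsilon$, and put $\mathcal Z=h\mathbb Z\cap[-\gamma,\gamma]$.

A *label* $\sigma_v$ consists of vectors $\sigma^x_{v,t}$, $1\le t<k$, and $\sigma^u_{v,t}$, $0\le t<k$, with entries in $\mathcal Z$. It defines the candidate trajectory

$$\tilde x_{v,0}=x_v,\qquad\tilde x_{v,t}=r\sigma^x_{v,t},\qquad\tilde u_{v,t}=\phi_v(r\sigma^u_{v,t}).$$

For a *budget* $b=(b_{t,j})\in\mathcal Z^{3k}$, the defect of subsystem $v$ is

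$$\psi_v=\max\Big\{0,\ \max_{t<k-1}\|\tilde x_{v,t+1}-f_v(\tilde x_t,\tilde u_t)\|,\ \max_{t<k,\,j}\big(l_{v,j}(\tilde x_t,\tilde u_t)-rb_{t,j}\big)\Big\}.\tag{6}$$

It involves only the labels in $S_v$. The critic is

$$\hat J(x)=\min_b\Big\{r\sum_{t,j}b_{t,j}+\Lambda\min_\sigma\max_v\psi_v(x,b,\sigma)\Big\}.\tag{7}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(i) For all $x,b,\sigma$, the true $k$-step cost of applying $\tilde u$ from $x$ is at most $r\sum b_{t,j}+\Lambda\max_v\psi_v$. Hence $\hat J\ge J_k$ everywhere.*

*(ii) If $J_k(x)\le c$, then $\hat J(x)\le(1+\epsilon)J_k(x)$.*

The number of joint labelings is exponential in $N$. Algorithm 1 avoids enumerating them.

> **Algorithm 1: Evaluation of the critic**
>
> 1. Root the tree decomposition, and assign each $v$ to a bag containing $S_v$. Compute $r=\|x\|$.
> 2. For each budget $b$, visit the bags from the leaves upward. For each labeling $\sigma_B$ of a bag $B$, compute
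> $$V_B(\sigma_B)=\max\Big\{0,\ \max_{v\text{ assigned to }B}\psi_v,\ \max_{B'\text{ child of }B}\ \min_{\sigma_{B'}}V_{B'}(\sigma_{B'})\Big\},$$
> where $\sigma_{B'}$ must agree with $\sigma_B$ on $B\cap B'$.
> 3. Return the minimum over $b$ of $r\sum b_{t,j}+\Lambda\min V_{\rm root}$.

We consider two policies. The implicit policy $\pi^{\rm im}(x)$ is any minimizer of $l_{\rm p}(x,u)+\hat J(f(x,u))$ over $U$, as in [1]. The explicit policy $\pi^{\rm ex}(x)$ is the input $\tilde u_0$ of a minimizer in (7), recovered by backtracking through the tables.

### B. Performance analysis

**Theorem 1.** *Let Assumptions 1 and 2 and (4) hold, and let the treewidth be at most $w$. The critic (7) is a ReLU network of size at most*

$$N\,2^{CwH^2},$$

*where $C$ depends only on $\theta$. It satisfies $|\hat J-J|\le\zeta J$ on $\Omega$ for $J=J^*$ and for every $J=J_K$ with $K\ge k$. The policy $\pi^{\rm ex}$ is a feedback program obeying the same size bound.*

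For the iterates $J_K$, this inequality is condition (C1) of [1].

**Theorem 2.** *Under the assumptions of Theorem 1, apply either $\pi^{\rm im}$ or $\pi^{\rm ex}$. Every sub-level set of $J^*$ with level at most $c$ is invariant. For all $x_0\in\Omega$,*

$$\|x_t\|\le\gamma\Big(1-\frac1{2\gamma}\Big)^t\|x_0\|,\qquad\sum_{t=0}^\infty l_{\rm p}(x_t,u_t)\le(1+\zeta)J^*(x_0).$$

The input constraints always hold. The state constraints hold for trajectories starting in any of these sub-level sets that lies in $X$. Elsewhere in $\Omega$, the cost bound limits the total penalty.

## IV. LOWER BOUNDS

For a platoon with fixed $\gamma$, Theorem 1 gives the size $N(1/\zeta)^{O(\log(1/\zeta))}$. One might expect a better construction to be polynomial in $1/\zeta$. The next plant shows why this fails.

### A. A stable network that tests satisfiability

Place identical subsystems on a grid with $w$ rows. Each has seven states $(s,y_1,\dots,y_4,o,z)$ and three inputs $(a,d,g)\in[-1,1]^3$. Subscripts L and U denote the left and upper neighbors. Terms that refer to a missing neighbor are omitted. Define

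$$\operatorname{sat}_s(\xi)=\max\{-|s|,\min\{\xi,|s|\}\},\qquad T_s(\xi)=\operatorname{sat}_s\big(4\xi-3\operatorname{sat}_s(2\xi)\big),$$

and $\beta_q=\operatorname{sat}_s(2y_q)$ for $q=1,\dots,4$. Put

$$G=\max\{\min(\beta_1,2d),\ \min(\beta_2,-2d),\ \min(-\beta_4,g_{\rm L}),\ g_{\rm U},\ o\},$$

$$\begin{aligned}e=\max\{&0,\ |a-a_{\rm L}|,\ \min(\beta_4,|d-a|),\ \min(-\beta_4,|d-T_s(d_{\rm L})|),\\&s-2|d|,\ s-|g|,\ \beta_3-g,\ g-G\}.\end{aligned}\tag{8}$$

With $\tau=\gamma/5$ and $\rho=1-1/\tau$, the dynamics are

$$\begin{aligned}s^+&=\rho s,\qquad y_q^+=\rho T_s(y_q),\qquad o^+=\rho g,\\ z^+&=\rho\big(s+\min\{4|s|,\ 8(z-s)_++4e\}\big).\end{aligned}\tag{9}$$

The cost is $\|x\|+\|u\|$, and there are no state constraints.

Assumption 1 holds with an absolute constant $\theta$. If the subsystems are numbered column by column, windows of $w+1$ consecutive subsystems form a decomposition of width $w$. With zero input, $\|x_t\|\le5\rho^t\|x_0\|$. Hence Assumption 2 holds with the given $\gamma$ and $c=\infty$.

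We use a Cantor encoding of the kind employed in [17]. For a sequence of signs $\chi$, let $\langle\chi_0,\chi_1,\dots\rangle=3\sum_{t\ge0}\chi_t4^{-t-1}$. Then

$$\tfrac12\le\chi_0\langle\chi\rangle\le1,\qquad\operatorname{sat}_1(2\langle\chi\rangle)=\chi_0,\qquad T_1(\langle\chi\rangle)=\langle\chi_1,\chi_2,\dots\rangle.\tag{10}$$

Fix $\ell\ge1$. Let $\Phi$ be a formula in conjunctive normal form with $m$ clauses in the $w\ell^2$ variables

$$\xi_{ijt},\qquad 1\le i\le w,\quad0\le j,t<\ell.$$

Use $m\ell$ columns, divided into one *segment* of $\ell$ columns per clause. The initial state $x^\Phi$ has $s=z=1$ and $o=-1$ everywhere. In row $i$, at position $j$ of a segment, $y_q$ encodes the sequence whose $t$th sign is $+1$ exactly in the following case.

| State | The $t$th sign is $+1$ if and only if |
|---|---|
| $y_1$ | $t<\ell$ and the clause contains $\xi_{ijt}$ |
| $y_2$ | $t<\ell$ and the clause contains $\neg\xi_{ijt}$ |
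| $y_3$ | $(i,j,t)=(w,\ell-1,\ell-1)$ |
| $y_4$ | $j=0$ |

Thus $\|x^\Phi\|=1$, all entries lie in $4^{-\ell}\mathbb Z$, and each segment depends only on its own clause.

At time $t$, the input $a$ carries $\ell$ truth values along a row. The inputs $d$ decode them in every segment, which also prevents small errors from accumulating along the row. The flag $g$ records whether a true literal has been found. Any inconsistency makes $e$ positive, and $z$ amplifies it until it is visible in the cost.

**Lemma 3.** *Start (9) at $x^\Phi$. Call an input sequence* consistent *if $e\le8^{-\ell}\rho^t$ at every subsystem and every time $t<\ell$.*

*(i) If $\Phi$ is satisfiable, then $J^*(x^\Phi)=2\tau$.*

*(ii) If a consistent input sequence exists, then $\Phi$ is satisfiable.*

*(iii) Every input sequence that is not consistent costs at least $2\tau(1+\rho^{2\ell})$.*

Now choose

$$\ell=\lfloor H/40\rfloor\ge1,\qquad n=w\ell^2\ge wH^2/6400.\tag{11}$$

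Since $1-y\ge4^{-y}$ on $[0,1/2]$ and $\zeta\le1/16$, we have

$$\rho^{2\ell}\ge2^{-20\ell/\gamma}\ge\sqrt\zeta\ge4\zeta.\tag{12}$$

An accurate critic can therefore detect the gap in Lemma 3.

### B. Communication and size

Suppose the strip is cut between two segments, and the two parts of the state are known to two parties with unlimited computing power.

**Theorem 3.** *Let (4) and (11) hold, and let the plant (9) have at least $2^n$ segments on each side of the cut. Consider deterministic protocols by which one party obtains a $\zeta$-accurate value of $J^*(x)$, for every $x$ with $\|x\|=1$ and entries in $4^{-\ell}\mathbb Z$. Every such protocol exchanges at least $2^n-1$ bits in the worst case, and some protocol exchanges $2^{O(wH^2)}$ bits. The optimal amount is thus $2^{\Theta(wH^2)}$.*

For centralized critics we use the *nonuniform exponential time hypothesis* (ETH). It states that, for some $\delta>0$, satisfiability of formulas with $n$ variables and three literals per clause has no Boolean circuits of size $O(2^{\delta n})$. By the sparsification lemma [18], it excludes circuits of size $2^{o(n)}$ for formulas with at most $n$ variables and $n$ clauses.

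**Theorem 4.** *Assume the nonuniform ETH. Let $(w_i,\gamma_i,\zeta_i)$ satisfy (4), and suppose that the numbers (11) satisfy $n_i\to\infty$ and $n_{i+1}=O(n_i)$. Consider the plants (9) with $n_i$ segments, which have at most $n_i^2$ subsystems. Neither of the following exists:*

*(i) ReLU critics of bit size $2^{o(n_i)}$ that are $\zeta_i$-accurate on the unit ball;*

*(ii) admissible feedback programs of bit size $2^{o(n_i)}$ whose closed-loop cost is at most $(1+\zeta_i)J^*$ on the unit ball.*

The theorem applies to each of the following regimes.

| Regime | Bit size excluded under the nonuniform ETH |
|---|---|
| $w\to\infty$, $\gamma=16$, $\zeta=1/16$ | $N^{O(1)}2^{o(w)}$ |
| $w=1$, $\gamma=16$, $\zeta=2^{-i}$ | $N^{O(1)}2^{o(\log^2(1/\zeta))}$ |
| $w=1$, $\gamma=i$, $\zeta=1/\gamma$ | $N^{O(1)}2^{o(\gamma^2\log^2\gamma)}$ |

The second regime concerns one fixed subsystem repeated along a chain. It rules out critics of bit size polynomial in $N$ and $1/\zeta$.

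### C. Discussions

*Finite iterates:* By Lemma 1, a critic satisfying (C1) with error $\zeta/2$ for an iterate $J_K$, $K\ge k$, is $\zeta$-accurate. The lower bounds therefore apply to such critics as well.

*The choice of norm:* The theory in [1] treats the 1-norm and the ∞-norm alike. For critic size they differ. The first regime above is a square grid, on which the nonuniform ETH excludes bit size $2^{o(\sqrt N)}$ for the ∞-norm. A routine application of the shifting technique [19] gives the following contrast.

**Proposition 1.** *Fix $\gamma$ and $\zeta$. With the cost $\|x\|_1+\|u\|_1$, the plant (9) has a globally $\zeta$-accurate ReLU critic of size $O(N)$, uniformly in $w$.*

## V. CASE STUDY

We check the assumptions analytically for the cruise control model of [1], with $N$ followers and an Euler discretization of unit step. Let $\eta_i$ be the error of vehicle $i$ from its desired position behind the leader, with $\eta_0=0$, and let $\nu_i$ be its speed error. Take the cost

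$$\max_i\max\{|\eta_i|,|\eta_i-\eta_{i-1}|,|\nu_i|\}+\max_i|u_i|+P(x,X),$$

where $X$ bounds the gaps and speeds. The scopes are $\{i-1,i\}$. Hence $w=1$, and $\theta$ is independent of $N$.

Near the origin, each vehicle is a controllable second-order linear system and no constraint is active. Applying a two-step deadbeat law to each vehicle gives $J^*(x)\le\gamma_0\|x\|$ on a box, with $\gamma_0$ and the radius independent of $N$. For every fixed finite level $c$ and fixed accuracy, Theorems 1 and 2 then give a critic and a near-optimal controller of size $O(N)$, although the plant has $2^N$ modes.

The term $|\eta_i|$ is needed for this conclusion. The cost in [1] measures positions only through the gaps, and then $\gamma$ grows at least linearly in $N$. Indeed, if every gap error equals $\delta$, the absolute speed errors of the last vehicle must sum to at least $N\delta$. This is the known ill-posedness of relative-position platoon formulations [20], and Theorem 1 gives no useful bound in that case.

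## VI. CONCLUSIONS AND FUTURE WORK

For PWA networks with ∞-norm costs satisfying Assumptions 1 and 2, a critic of accuracy $\zeta\le1/\gamma$ needs at most $N2^{O(w\gamma^2\log^2(1/\zeta))}$ parameters. In the worst case, the exponent is sharp for communication and, under the nonuniform ETH, for bit size.

The construction uses the model, and its constants are far too large for direct implementation. We have not shown that regression on samples finds a critic of this size. The lower bounds concern a specially designed plant, so particular physical systems may admit much smaller critics. Future work includes determining the exponent for networks with more structure, such as monotone or incrementally stable ones.

## APPENDIX: TECHNICAL PROOFS

### A. Proof of Lemma 1

Let $J$ be $J_j$ or $J^*$, and suppose $J(x)\le c$. If $\gamma\|x\|\le c$, then $J(x)\le\gamma\|x\|$ by Assumption 2. Otherwise $J(x)\le c<\gamma\|x\|$.

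Along an optimal trajectory for $J_j(x)$, put $W_t=J_{j-t}(x_t)\le c$. The first part gives

$$W_{t+1}\le W_t-\|x_t\|\le(1-1/\gamma)W_t.$$

Hence $\gamma\|x_{j-1}\|\le\gamma W_{j-1}\le\epsilon J_j(x)\le c$. Following this trajectory to $x_{j-1}$ and applying Assumption 2 there yields $J^*(x)\le J_j(x)+\epsilon J_j(x)$. ∎

### B. Proof of Lemma 2

(i) Put $\psi=\max_v\psi_v$, and let $x_t$ be the true trajectory under the admissible inputs $\tilde u_t$. We have $x_0=\tilde x_0$ and

$$\|x_{t+1}-\tilde x_{t+1}\|\le\theta\|x_t-\tilde x_t\|+\psi.$$

Since $\theta\ge2$, induction gives $\|x_t-\tilde x_t\|\le(\theta^t-1)\psi$. Consequently, for $t<k$,

$$l_{v,j}(x_t,\tilde u_t)\le rb_{t,j}+\psi+\theta(\theta^t-1)\psi\le rb_{t,j}+\theta^k\psi.$$

Maximize over $v$ and sum over the $3k$ pairs $(t,j)$.

(ii) If $x=0$, all terms in (7) vanish. Otherwise, take an optimal trajectory $(x_t,u_t)$ for $J_k(x)$. By Lemma 1, its states, inputs, and individual cost terms are bounded by $\gamma r$.

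Round $x_t/r$ and $u_t/r$ to $\mathcal Z$ to obtain the labels. Round $\max_vl_{v,j}(x_t,u_t)/r$ upward to obtain $b_{t,j}$. Since $\phi_v$ fixes $U_v$,

$$\|\tilde x_t-x_t\|\le hr,\qquad\|\tilde u_t-u_t\|\le\theta hr.$$

Thus $\psi_v\le(1+\theta^2)hr\le2\theta^2hr$, and

$$\hat J(x)\le J_k(x)+3khr+2\Lambda\theta^2hr\le J_k(x)+\epsilon r.$$

Finally, $r\le J_k(x)$. ∎

### C. Proofs of Theorems 1 and 2

*1) Accuracy:* By (5), $\gamma(1-1/\gamma)^{k-2}\le\epsilon$. On $\Omega$, Lemmas 1 and 2 place $\hat J$, $J^*$, and all $J_K$ with $K\ge k$ in the interval $[J_k,(1+\epsilon)J_k]$. This proves the error bound.

*2) Size:* By (4), $\gamma/\epsilon\le\zeta^{-4}$. Hence $k=O(H)$ and $|\mathcal Z|=2^{O(H)}$. The number of budgets, and the maximum number $L$ of labels of a subsystem, are both $2^{O(H^2)}$.

Different child subtrees of a bag share subsystems only through that bag. By induction, $V_B(\sigma_B)$ is the minimum, over all extensions of $\sigma_B$, of the largest defect assigned to the subtree at $B$. Thus Algorithm 1 computes (7).

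For fixed $b$ and $\sigma$, the defect $\psi_v$ is a ReLU network of size $O(k)$ in $(x_{S_v},r)$. A minimum or maximum of two numbers needs $O(1)$ parameters, and $r$ needs $O(N)$. There are at most $N$ bags, each with at most $L^{w+1}$ labelings. The total size is

$$O\big(kNL^{w+1}|\mathcal Z|^{3k}\big)=N2^{O(wH^2)}.$$

Backtracking requires one further scan of each table, with comparisons and selections of the $O(wk)$ entries of a bag labeling. It obeys the same bound. This proves Theorem 1.

*3) Closed loop:* Let $x\in\Omega$, let $u$ be the input of either policy, and put $x^+=f(x,u)$. We claim that

$$l_{\rm p}(x,u)+J_{k-1}(x^+)\le(1+\epsilon)J^*(x).\tag{13}$$

For $\pi^{\rm ex}$, Lemma 2(i) bounds the left side by $\hat J(x)$, and Lemma 2(ii) applies.

For $\pi^{\rm im}$, let $u'$ be an optimal first input for $J_{k+1}(x)$, and put $x'=f(x,u')$. Then $J_k(x')\le c$. Since $J_{k-1}\le\hat J$ everywhere, the left side of (13) is at most

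$$l_{\rm p}(x,u')+\hat J(x')\le(1+\epsilon)J_{k+1}(x)\le(1+\epsilon)J^*(x).$$

Now $l_{\rm p}(x,u)\ge J^*(x)/\gamma\ge\epsilon J^*(x)$, so (13) gives $J_{k-1}(x^+)\le J^*(x)\le c$. By Lemma 1, $J^*(x^+)\le J_{k-1}(x^+)+\epsilon J^*(x)$. Therefore

$$J^*(x^+)\le(1+2\epsilon)J^*(x)-l_{\rm p}(x,u)\le J^*(x)-(1-\zeta/2)\,l_{\rm p}(x,u).$$

This proves invariance, and it gives $J^*(x^+)\le(1-1/(2\gamma))J^*(x)$. The state bound follows from $\|x\|\le J^*(x)\le\gamma\|x\|$. Summing over time and using $(1-\zeta/2)^{-1}\le1+\zeta$ gives the cost bound. ∎

### D. Proof of Lemma 3

Regardless of the inputs, $s_t=\rho^t$. By (10) and positive homogeneity, $\beta_q/s_t$ is the $t$th sign stored in $y_q$.

*1) A lower bound on the cost:* Fix a subsystem and put $\kappa_t=(z_t-s_t)/s_t$. Then $\kappa_0=0$ and

$$\kappa_{t+1}=\min\{4,\ 8\kappa_t+4e_t/s_t\}.\tag{14}$$

We have $\|x_t\|\ge s_t(1+\kappa_t)$. From $e\ge s-|g|$, (14), and $\rho\ge1/2$, we also have

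$$\|u_t\|\ge s_t\big(1-\min\{1,e_t/s_t\}\big)\ge s_t-\tfrac14s_t\kappa_{t+1}\ge s_t-\tfrac12s_{t+1}\kappa_{t+1}.$$

Since $\sum_ts_t=\tau$, every input sequence costs at least

$$2\tau+\tfrac12\sum_{t\ge0}s_t\kappa_t.\tag{15}$$

Suppose that $e_t>8^{-\ell}s_t$ at this subsystem for some $t<\ell$. Then $\kappa_{t+1}\ge4\cdot8^{-\ell}$, and (14) gives $\kappa_{t'}=4$ for all $t'\ge2\ell$. Substitution in (15) proves (iii).

*2) Inputs from a satisfying assignment:* Write truth values as $\pm1$, and put $\xi_{ijt}=1$ for $t\ge\ell$. In row $i$, at position $j$ of a segment and time $t$, choose

$$a=s_t\langle\xi_{i0t},\dots,\xi_{i,\ell-1,t},1,1,\dots\rangle,\qquad d=s_t\langle\xi_{ijt},\dots,\xi_{i,\ell-1,t},1,1,\dots\rangle.$$

Choose $g=s_t$ if the clause of the segment has a true literal with index $(i',j',t')\le(i,j,t)$ componentwise. Otherwise choose $g=-s_t$.

By (10), all terms of (8) up to $s-|g|$ are nonpositive. So is $\beta_3-g$, because the clause is satisfied.

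It remains to check $g\le G$. If $g=-s_t$, then $G\ge o\ge-s_t$. Suppose $g=s_t$. If the true literal has index $(i,j,t)$, one of the first two terms of $G$ equals $s_t$. Otherwise $j'<j$, $i'<i$, or $t'<t$, and the third, fourth, or fifth term, respectively, equals $s_t$.

Hence $e=0$ and $z=s$ at all times, so $\|x_t\|=\|u_t\|=s_t$. The cost is $2\tau$, which is optimal by (15). This proves (i).

*3) An assignment from consistent inputs:* Put $\delta=8^{-\ell}$, and divide all signals at time $t<\ell$ by $s_t$. Fix a row and a time. Let $d_j$ and $d'_j$ be the inputs at position $j$ of two consecutive segments, and put $\Delta_j=|d_j-d'_j|$.

By (8), $a$ changes by at most $\delta$ between neighbors. At position $0$ we have $|d-a|\le\delta$, and at the other positions $|d-T_1(d_{\rm L})|\le\delta$. Since $T_1$ is $4$-Lipschitz,

$$\Delta_0\le(\ell+2)\delta,\qquad\Delta_{j+1}\le4\Delta_j+2\delta.$$

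It follows that

$$\Delta_j+\delta\le4^{\ell-1}(\ell+3)\delta=\frac{\ell+3}{2^{\ell+2}}\le\frac12.$$

On the other hand, $|d_j|$ and $|d'_j|$ are at least $(1-\delta)/2\ge7/16$. They therefore have the same sign. Thus $\xi_{ijt}=\operatorname{sign}d$ defines one assignment common to all segments.

Fix a segment. At index $(w,\ell-1,\ell-1)$, the term $\beta_3-g$ forces $g>0$. Whenever $g>0$, (8) gives $g\ge1-\delta$ and hence $G\ge1-2\delta>0$.

If one of the first two terms of $G$ is positive, the clause has a true literal at the current index. Otherwise the flag is positive at the left neighbor, at the upper neighbor, or at the preceding time. This step cannot leave the segment, because $-\beta_4=-1$ at position $0$. It cannot pass below time $0$, because initially $o=-1$.

Each step decreases $i+j+t$, so the process ends at a true literal. Every clause is therefore satisfied, which proves (ii). ∎

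### E. Proofs of Theorems 3 and 4

Put $\omega=\rho^{2\ell}<1$. By (12), $\zeta\le\omega/4$, and so

$$1+\zeta<1+\omega/2<(1-\zeta)(1+\omega).$$

By Lemma 3, any $\zeta$-accurate value $\hat J(x^\Phi)$ satisfies

$$\Phi\text{ is satisfiable}\iff\hat J(x^\Phi)<2\tau(1+\omega/2).\tag{16}$$

*1) Communication:* Every set $A\subseteq\{\pm1\}^n$ is the solution set of at most $2^n$ clauses, one excluding each point outside $A$. Encode $A$ to the left of the cut and another set $B$ to the right, filling unused segments with tautologies. By (16), a protocol followed by one more bit tells both parties whether $A\cap B$ is empty.

We apply the standard fooling-set argument [21]. Suppose that $(A,A^c)$ and $(B,B^c)$, with $A\ne B$, produce the same transcript. Then $(A,B^c)$ and $(B,A^c)$ also produce it. At least one of these two pairs intersects, which is a contradiction. There are thus at least $2^{2^n}$ transcripts, and the original protocol uses at least $2^n-1$ bits.

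For the upper bound, note that the defects on the left involve only subsystems on the left, and that $r=1$. For each budget and each labeling of its last column, the left party sends the minimum, over its other labels, of its largest defect. It also sends the states of that column. The right party can then evaluate (7). The message consists of $2^{O(wH^2)}$ rationals. Each is a state entry or a value of (6), and has $O(H)$ bits. This proves Theorem 3.

*2) Critics:* A ReLU network or feedback program can be evaluated exactly in time polynomial in its bit size and the length of its rational input. Indeed, the denominator of every intermediate value divides the product of the denominators of all constants and inputs, and its magnitude is at most exponential in the total description length.

Take a formula with at most $n'$ variables and $n'$ clauses. The first index $i$ with $n_i\ge n'$ has $n_i=O(n')$. Pad the formula to $n_i$ variables and $n_i$ clauses. The state $x^\Phi$ is computable in polynomial time, and the threshold in (16) has polynomial length because $\gamma\le20\ell$. Critics as in Theorem 4(i) would thus give satisfiability circuits of size $2^{o(n')}$, contradicting the hypothesis.

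*3) Controllers:* Given programs as in Theorem 4(ii), simulate $\ell$ closed-loop steps from $x^\Phi$ exactly, and accept if the inputs are consistent. The unrolled closed loop is again a feedback program of bit size $2^{o(n_i)}$.

Acceptance implies satisfiability by Lemma 3(ii). Conversely, if $\Phi$ is satisfiable, the closed-loop cost is at most $2\tau(1+\zeta)<2\tau(1+\omega)$. The inputs are then consistent by Lemma 3(iii). This gives the same contradiction. ∎

### F. Proof of Proposition 1

With zero input, each subsystem satisfies $\|x_{v,t}\|_1\le10\rho^t\|x_{v,0}\|_1$, so $J^*\le2\gamma\|\cdot\|_1$. The proof of Lemma 1 is valid in any norm. It gives $K=K(\gamma,\zeta)$ with $J_K\le J^*\le(1+\zeta)J_K$.

Write the $K$-step cost as $F=\sum_vF_v$, where $F_v$ is the cost of subsystem $v$. This is a Lipschitz PWA function of the initial states and inputs in the square $E_v$ of side $2K+1$ centered at $v$, and it vanishes at zero. With $\alpha_v=\|x_{v,0}\|_1+\sum_{t<K}\|u_{v,t}\|_1$, we therefore have

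$$0\le F_v\le C_K\sum_{v'\in E_v}\alpha_{v'},\qquad\sum_v\alpha_v\le F,$$

where $C_K$ is independent of the grid.

Tile the grid by $D\times D$ squares, shifted by $(i,i)$ for $0\le i<D$. Form $F^{(i)}$ from $F$ by replacing $F_v$ with its upper bound whenever $E_v$ meets more than one tile. For each $v$, this happens for at most $4K$ shifts. Hence

$$F\le F^{(i)},\qquad\frac1D\sum_iF^{(i)}\le\Big(1+\frac{4K(2K+1)^2C_K}{D}\Big)F.$$

For a sufficiently large $D=D(\gamma,\zeta)$, the function $D^{-1}\sum_i\min_uF^{(i)}$ lies between $J_K$ and $(1+\zeta)J_K$. It is therefore $\zeta$-accurate.

Each minimization splits over the tiles. The value on a tile is a continuous PWA function of the state of that tile, and only finitely many such functions occur over all grids. Representing each by a ReLU network [15] gives total size $O(N)$. ∎
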